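\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{proposition}{{\sc Proposition}}
\def\eproof{\hbox{\hskip3pt\vrule width4pt height8pt depth1.5pt}}
\def\E{{\mathrm{E}}}
\def\Var{{\mathrm{Var}}}
\def\HH{{\mathcal{H}}}

\begin{document}

\title{What the Friendship Paradox Can Explain:\\
The Exact Testable Implications for Surveys of Behavior and Perceived Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The friendship paradox has been offered as an explanation of why people
overestimate behaviors such as drinking (\citealp{jackson2019}). The evidence
comes mostly from surveys that record own behavior and the perceived norm, but
no network. I characterize the surveys that this explanation can produce, with
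arbitrary accuracy, on some undirected network. I assume that people report and
respond to their friends' expected average behavior, and that responses are
nondecreasing in that norm and in degree and have no tipping point. A
distribution of perceived norms is then compatible with a distribution of
behavior if and only if it second-order stochastically dominates it. A joint
distribution of answers can be explained if and only if it could come from
equally popular people together with a negligible group of celebrities who take
the highest action. This can be checked by a linear program. If any one of the
three assumptions on responses is dropped, every survey can be explained. I also
give a formula for the least inequality in popularity needed to generate a given
finite survey.

\medskip
\textsc{JEL Classification Codes:} D85, D83, C72, Z13

\textsc{Keywords:} Friendship Paradox, Social Norms, Misperceptions, Games on
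Networks, Testable Implications, Stochastic Dominance
\end{abstract}

\section{Introduction}

Much of what is known about misperceived norms comes from asking two questions:
how much do you do, and how much do others do? In a survey of more than 70,000
college students, over 70 percent overestimated how much the typical student at
their school drinks (\citealp{perkins2005}). One-sided errors about other people
turn up in many domains (\citealp{bursztyn2022}).

\citet{jackson2019} proposed an explanation that rests on how people sample one
another. Popular people are over-represented among friends, which is the
friendship paradox of \citet{feld1991}. When a behavior involves
complementarities, popular people also engage in more of it. Anyone who takes her
friends to be typical then tends to see too high a norm, and she acts on what
she sees. \citet{charness2026} find this mechanism at work in the laboratory.

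Does it account for the surveys that motivated it? The difficulty is that those
surveys record neither the network nor preferences. Jackson's analysis has agents
who do not know their friends' degrees, and in his closed-form model everyone
perceives the same norm. Actual respondents disagree widely. Once we allow an
arbitrary network in order to fit that disagreement, equilibrium behavior need
not be ordered by degree. Even an attribute that is positively correlated with
degree need not be overestimated by the average person
(\citealp{evtushenko2021}). So it is not clear that the explanation still
predicts overestimation, or that any survey could contradict it.

This paper determines exactly what the explanation predicts about the two
questions. The network can be any undirected one, and agents can know as much or
as little about it as we like, provided that they know their own degree. I impose
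three qualitative conditions on behavior. People do weakly more when they
perceive a higher norm. At a given perceived norm, more popular people do weakly
more on average. And there is no tipping point, below which people undershoot the
norm and above which they overshoot it.

Under these conditions the average person never underestimates. More strongly,
perceived norms second-order stochastically dominate actual behavior, and this is
the only restriction on the two distributions. When each person's two answers can
be matched there are further restrictions, and I find all of them. An example
shows where they come from.

\subsection{An Example with Three Surveys}\label{example}

Consumption is measured from 0 to 10 drinks. A college has equal numbers of
light, moderate and heavy drinkers. Table \ref{tab} lists three possible survey
outcomes. In each one the true average is 4 drinks and the average perceived norm
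is 5, so all three would ordinarily be reported as the same finding.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Light & Moderate & Heavy\\
\midrule
Own drinks & 2 & 4 & 6\\
Perceived norm in Survey A & 3 & 3 & 9\\
Perceived norm in Survey B & 3 & 9 & 3\\
Perceived norm in Survey C & 2 & 3 & 10\\
\bottomrule
\end{tabular}
\caption{\label{tab}Three surveys with the same average misperception.}
\end{table}

Survey A can be explained. Give every light or moderate drinker two light and two
moderate friends. Give every heavy drinker one heavy friend, and link him to
three celebrities who each have 10 drinks. The same three celebrities serve a
college of any size, so they would not show up in the data.

Survey B has the same distribution of answers to each question, but it cannot be
explained. At least half of the heavy drinkers' friends would have to be light
drinkers, while at most a quarter of the light drinkers' friends could be heavy
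drinkers. Friendship is mutual, so light drinkers would need at least twice as
many friends as heavy drinkers. Yet they perceive the same norm and drink less.

Survey C fails as well. Moderate drinkers need light friends, and light drinkers
have no room for moderate ones.

One might try to rescue B or C by adding a few very popular abstainers, or long
chains of unobserved intermediaries. The results below show that no such device
works under the three conditions. They also show that the device used for A is
the only one that is ever needed.

\subsection{The Contribution and Its Relation to Earlier Work}

The main result is Theorem \ref{main}. It describes the explicable surveys in
three equivalent ways: by moment inequalities, by a linear program, and as the
outcomes of linear-quadratic games on networks of equals and celebrities.
Proposition \ref{marginals} deduces the characterization by stochastic dominance.
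Proposition \ref{anything} shows that without any one of the three conditions
nothing is testable. Section \ref{howmuch} turns from whether the friendship
paradox can explain a survey to how large a paradox it takes.

A literature on generalized friendship paradoxes asks when friends have more of
some attribute on average. For an exogenous attribute the answer depends on a
covariance (\citealp{eom2014,cantwell2021}). For certain centralities there are
inequalities that hold on every network. \citet{higham2019} proves some for the
endpoint of a random link. \citet{hazra2025} treat the person-by-person average
that a survey measures, for Katz and eigenvector centrality among others. Their
result for Katz centrality amounts to overestimation on average in the linear game
of \citet{ballester2006} with identical tastes. \citet{higham2025} add further
centralities, and a geometric-mean inequality for degree. Proposition
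\ref{paradox} below strengthens the inequalities for degree, Katz and eigenvector
centrality to stochastic dominance, and it applies to nonlinear games and to
incomplete information. The larger difference is that I obtain a converse.

Sampling from one's social circle has also been used to explain misperceptions by
\citet{galesic2012} and, in an equilibrium model of assortative interaction, by
\citet{frick2022}. \citet{giese2023} test such explanations by mapping an entire
friendship network. My question is what can be tested without the map. In spirit
it is closer to the characterization of rational demand by \citet{afriat1967},
and of feasible joint beliefs by \citet{arieli2021}.

Several tools are borrowed. The duality between symmetric matchings and
skew-symmetric saddle functions, and the convexification in the proof of Lemma
\ref{duality}, are finite versions of ideas of \citet{ghoussoub2013}, who build
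on \citet{krauss1985}. Section \ref{howmuch} adapts the approach of
\citet{hansen1991}, with degree in the role of the stochastic discount factor.

\section{A Model of Behavior and Perceived Norms}

\subsection{Societies}

A \emph{society} has a finite set of \emph{positions}, indexed by $i,j$. A share
$\mu_i>0$ of the population occupies position $i$ and has degree $d_i>0$. Degrees
need not be integers, so links may be weighted. A fraction $P_{ij}\geq 0$ of the
friends of those in position $i$ are in position $j$, where $\sum_jP_{ij}=1$.
Friendship is mutual:
\begin{equation}\label{mutual}
L_{ij}\equiv\mu_id_iP_{ij}=\mu_jd_jP_{ji}.
\end{equation}
Positions $i$ and $j$ are \emph{linked} if $L_{ij}>0$.

A known undirected network $g$ on $n$ agents, none of them isolated, is the case
in which each agent is a position, $\mu_i=1/n$ and $P_{ij}=g_{ij}/d_i$. The random
network behind Jackson's closed-form results is the case in which positions are
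degrees and $P_{ij}=\mu_jd_j/\E[d]$. The cases in between are covered too,
whatever the homophily, clustering or degree correlation.\footnote{Let the network
on $n$ agents be random, and let each agent see a finite-valued signal that
reveals her degree. Take a position to be an agent together with a value of her
signal. Then $nL_{ij}$ is the probability that both signals occur and the two
agents are linked, which is symmetric.}

\subsection{Behavior}

Actions lie in $[0,1]$. People in position $i$ who perceive a norm $z$ take the
average action $B_i(z)\in[0,1]$. Their individual actions may be spread around
this average in any way, owing to \emph{private shocks} that, given position, are
independent of who is linked to whom. An \emph{equilibrium} is a list of average
actions $x_i$ and perceived norms $y_i$ such that
\begin{equation}\label{eq}
y_i=\sum_jP_{ij}x_j\qquad\text{and}\qquad x_i=B_i(y_i)\qquad\text{for all }i.
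\end{equation}
It does not matter whether people care about their friends or mistake them for
the population. These are Jackson's friend game and naive game, and they lead to
the same behavior.

The three conditions on responses are as follows.
\begin{itemize}
\item[(A1)] \emph{Complementarity.} Each $B_i$ is nondecreasing.
\item[(A2)] \emph{Popularity.} If $d_i<d_j$, then $B_i(z)\leq B_j(z)$ for all $z$.
\item[(A3)] \emph{No tipping.} There are no $i$ and $z<z'$ with $B_i(z)<z$ and
$B_i(z')>z'$.
\end{itemize}
Condition (A2) covers both of Jackson's channels: popular people may feel stronger
complementarities, and people with a taste for the behavior may choose more
friends. It leaves positions of equal degree unrestricted. It does exclude
publicly known tastes that make a less popular position keener than a more popular
one. Condition (A3) holds if $B_i$ is concave, since then $B_i(z)/z$ is
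nonincreasing. It also holds if the slope of $B_i$ is at most one.

The leading example is the linear-quadratic game on a network, with payoffs
\begin{equation}\label{lq}
\theta_ix_i+ax_i\sum_jg_{ij}x_j-\tfrac12x_i^2,\qquad a>0.
\end{equation}
Here $B_i(z)$ is $\theta_i+ad_iz$, truncated to $[0,1]$. All three conditions hold
if tastes are nonnegative and $d_i<d_j$ implies $\theta_i\leq\theta_j$. Jackson's
Bayesian version fits in the same way whenever mean taste is nondecreasing in
degree, once units are chosen so that equilibrium actions are below 1.

\subsection{Surveys}

Pick a person at random and record her action $X$ and her perceived norm $Y$.
Thus position $i$ is drawn with probability $\mu_i$, and given $i$ we have $Y=y_i$
and $\E[X\mid i]=x_i$. The distribution of $(X,Y)$ is the \emph{equilibrium
survey}.

A \emph{survey} is any distribution $\nu$ on $[0,1]^2$. It is \emph{explicable} if
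it is a weak limit of equilibrium surveys of societies that satisfy (A1)--(A3).
Limits are allowed because no sample can rule out a tiny minority, and in a network
a tiny minority can be seen by everyone. A survey is \emph{finite} if it puts
masses $\nu_k>0$ on finitely many distinct answers $(x_k,y_k)$. Answers are
indexed by $k,l$.

\section{Which Surveys Can Be Explained}

\subsection{A Friendship Paradox for Behavior}

In equilibrium a popular person with quiet friends can do less than an unpopular
person with active friends. Still, some comparisons of popularity can be read off
from the answers. Say that position $i$ is \emph{below its norm} if $x_i<y_i$, and
\emph{above its norm} if $x_i>y_i$.

\begin{lemma}\label{reveal}[Revealed Popularity]
Assume (A1)--(A3). In any equilibrium, if $i$ is below its norm, $j$ is above its
norm, and $x_i<x_j$, then $d_i\leq d_j$. The inequality is strict if positions of
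equal degree have the same response.
\end{lemma}

This partial ordering is enough to sign a large family of moments. Let $\HH$ be
the set of continuous functions $H:[0,1]^2\to\mathbb{R}$ such that
\[
H(x,y)=-H(y,x)\qquad\text{and}\qquad H(x,y)\text{ is concave in }y.
\]
Such a function is convex in $x$ and vanishes on the diagonal. Let $\HH_+$ be the
set of $H\in\HH$ with $H(x,y)\geq0$ whenever $y\geq x$. The simplest members of
$\HH_+$ are the differences $\varphi(y)-\varphi(x)$, where $\varphi$ is
continuous, nondecreasing and concave.\footnote{Skew-symmetric comparisons of this
kind are used in the nontransitive utility theories of \citet{fishburn1982} and
\citet{loomes1982}, and in the joint stochastic orders of
\citet{shanthikumar1991}.}

\begin{proposition}\label{paradox}[The Friendship Paradox for Behavior]
In every equilibrium of every society that satisfies (A1)--(A3),
\[
\E[H(X,Y)]\geq0\qquad\text{for all }H\in\HH_+.
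\]
In particular, $\E[Y]\geq\E[X]$. If positions of equal degree have the same
response, then $\E[Y]>\E[X]$ if and only if some two linked positions have
different average actions.
\end{proposition}

The idea is to reweight the population. If people are weighted by degree, then
each friendship is seen once from each side, and the two comparisons cancel. The
survey weights people equally. Lemma \ref{reveal} lets us pass between the two
weightings by dividing degree by a quantity that increases with behavior. In each
friendship, the side that is looking up then counts at least as much as the side
that is looking down. All proofs are in the appendix.

\subsection{Equals and Celebrities}

These inequalities are everything that the theory implies about the survey.

\begin{theorem}\label{main}[The Explicable Surveys]
For any survey $\nu$, the following are equivalent.
\begin{itemize}
\item[(i)] $\nu$ is explicable.
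\item[(ii)] $\E_\nu[H(X,Y)]\geq0$ for all $H\in\HH_+$.
\end{itemize}
If $\nu$ is finite, they are also equivalent to the following.
\begin{itemize}
\item[(iii)] There are numbers $q_{kl}=q_{lk}\geq0$ and $h_k\geq0$ such that, for
every answer $k$,
\begin{equation}\label{lp}
\sum_lq_{kl}+h_k=\nu_k\qquad\text{and}\qquad\sum_lq_{kl}x_l+h_k=\nu_ky_k.
\end{equation}
\end{itemize}
If in addition all $\nu_k,x_k,y_k$ are rational, they are equivalent to the
following.
\begin{itemize}
\item[(iv)] For every $b\in(0,1)$ there are an integer $K$ and arbitrarily large
simple graphs, with real tastes $\theta_i$, on which the game (\ref{lq}) with
$a=b/K$ satisfies (A1)--(A3) and has a unique Nash equilibrium. After at most $K$
agents are set aside, everyone has degree $K$ and the equilibrium answers are
distributed exactly as $\nu$.
\end{itemize}
\end{theorem}

In (iii), $q_{kl}$ is the mass of friendships between equally popular people who
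give answers $k$ and $l$. The term $h_k$ is the mass of links to celebrities who
take action 1. So, however elaborate the true network and however nonlinear the
true responses, the survey looks as though it came from equals and celebrities.
Celebrities who take a low action are not available in (\ref{lp}), and this is why
the theory can be rejected. For Survey B, (\ref{lp}) requires the mass of links
between light and heavy drinkers to be at least $1/6$ and at most $1/12$.

The construction in (iv) lets tastes differ among people of equal degree, but the
characterization does not depend on this. The proof shows that the same surveys
are explicable if positions of equal degree are required to have the same
response.

\subsection{Unmatched Answers and Noisy Answers}

Published studies often tabulate the two questions separately. The test then has a
familiar form.

\begin{proposition}\label{marginals}[Second-Order Stochastic Dominance]
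Let $F$ and $G$ be distribution functions on $[0,1]$. There is an explicable
survey in which behavior has distribution $F$ and the perceived norm has
distribution $G$ if and only if
\[
\int_0^tG(z)\,dz\leq\int_0^tF(z)\,dz\qquad\text{for all }t\in[0,1].
\]
\end{proposition}

Equivalently, there must be no underestimation on average when both answers are
top-coded at any common level. Top-coding Survey C at 4 drinks gives an average
behavior of $10/3$ and an average perceived norm of 3. So no matching of its
answers is explicable.

The extra restrictions need a behavior that takes more than two values. If
$X\in\{0,1\}$, then concavity gives $H(X,Y)\geq H(0,1)(Y-X)$. A survey of a
yes-or-no behavior is therefore explicable exactly when $\E[Y]\geq\E[X]$.

Noise in reported norms can produce a false rejection, because it spreads out the
reports. If the noise has mean zero given own behavior, then it leaves the
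regression $r(x)=\E[Y\mid X=x]$ intact, and we can test that instead. The relevant
case is often the one in which people who do more perceive a higher norm
(\citealp{ross1977}).

\begin{proposition}\label{noise}[A Test That Is Robust to Noise]
Fix a distribution of $X$ with finite support, and a function $r$ from that
support to $[0,1]$. If some explicable survey has this distribution of $X$ and has
$\E[Y\mid X]=r(X)$, then
\begin{equation}\label{partial}
\E\left[(r(X)-X)\mathbf{1}_{\{X\leq t\}}\right]\geq0\qquad\text{for all }t.
\end{equation}
Conversely, if $r$ is nondecreasing and (\ref{partial}) holds, then the
distribution of $(X,r(X))$ is explicable.
\end{proposition}

\subsection{The Role of the Three Conditions}

\begin{proposition}\label{anything}[Each Condition Is Needed]
If any one of (A1), (A2) and (A3) is dropped and the other two are kept, then
every distribution on $[0,1]^2$ is a weak limit of equilibrium surveys.
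\end{proposition}

Each condition blocks one way of sustaining celebrities who abstain. Without (A2)
they can simply dislike the behavior. Without (A1) they can abstain because their
friends are active. Without (A3) they can form a tight circle that stays below a
tipping point. In particular, complementarity together with a positive effect of
popularity does not imply overestimation on general networks.

\section{How Large a Friendship Paradox Is Needed}\label{howmuch}

Theorem \ref{main} allows popularity to be very unequal. The usual measure of this
inequality is the ratio of the mean degree of a friend to the mean degree of a
person,
\[
\rho=\frac{\E[d^2]}{\E[d]^2}.
\]
A survey that is explicable might still require an implausibly large $\rho$.

Fix a finite survey $\nu$. Say that a society \emph{generates} $\nu$ if one of its
equilibrium surveys is exactly $\nu$. I consider two classes of societies. The
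\emph{unrestricted} class puts no conditions on responses. The \emph{restricted}
class imposes (A1)--(A3) and has no private shocks, so that $X=x_i$ in position
$i$. Write $k\succ l$ if
\[
x_k>x_l\ \text{ and }\ y_k\leq y_l,\qquad\text{or}\qquad x_l<y_l<y_k<x_k.
\]

\begin{proposition}\label{degrees}[The Degrees That Fit a Survey]
Let $D_k>0$ for each answer $k$. There is an unrestricted society that generates
$\nu$, and in which those who give answer $k$ have mean degree $D_k$, if and only
if
\begin{equation}\label{price}
\sum_k\nu_kD_kH(x_k,y_k)\geq0\qquad\text{for all }H\in\HH.
\end{equation}
There is such a society in the restricted class if and only if, in addition,
$D_k\geq D_l$ whenever $k\succ l$.
\end{proposition}

Regard functions of $(X,Y)$ as vectors in $L^2(\nu)$. For the unrestricted class,
let $\Pi$ be the projection onto the nonnegative vectors, which takes the positive
part. For the restricted class, let $\Pi$ be the projection onto the nonnegative
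vectors with $D_k\geq D_l$ whenever $k\succ l$.

\begin{proposition}\label{smallest}[The Smallest Friendship Paradox]
Take either class, and suppose that some society in it generates the finite survey
$\nu$. Then the infimum of $\rho$ over all such societies equals
\[
\sup_{H\in\HH}\ \frac{1}{\E_\nu\left[\left(\Pi(1+H)\right)^2\right]}.
\]
\end{proposition}

Each choice of $H$ gives a bound. In fact every society, whatever its responses,
satisfies
\begin{equation}\label{bound}
\rho\ \geq\ \frac{1}{\E\left[\max\{1+H(X,Y),0\}^2\right]}\qquad\text{for all }H\in\HH.
\end{equation}
Take $H=t(x-y)$, bound the denominator by $\E[(1+H)^2]$, and choose the best $t$.
When $Y-X$ is not constant, this gives
\begin{equation}\label{hj}
\rho\ \geq\ 1+\frac{\left(\E[Y]-\E[X]\right)^2}{\Var[Y-X]}.
\end{equation}
Jackson illustrates his model with $\rho=1.43$, based on an Indian village. At that
value, sampling from friends can produce an average overestimate of at most $0.66$
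standard deviations of $Y-X$.

Nonlinear tests can change the verdict. For Survey A, (\ref{hj}) asks only that
$\rho\geq1.375$. Now take $H(x,y)=(\max\{x,6\}-\max\{y,6\})/3$, with $x$ and $y$
measured in drinks. Then $1+H$ is 1 for light and moderate drinkers and 0 for heavy
drinkers. By (\ref{bound}), societies whose surveys converge to A must have
$\liminf\rho\geq1.5$.

\section{Concluding Remarks}

\subsection{Summary}

Under complementarity, a positive effect of popularity and no tipping, the
friendship paradox is a refutable account of misperceived norms, even when the
network is unobserved. For the two distributions of answers, its exact content is
second-order stochastic dominance. For matched answers, its exact content is that
the population could consist of equals and a few highly active celebrities. The
same answers also bound how unequal popularity must be.

\subsection{Implications for Empirical Work and Policy}

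The tests use questions that existing surveys already ask. A rejection applies
jointly to (A1)--(A3) and to the premise that people report their friends' expected
average behavior. That premise would fail if friendships were not mutual, or if
reports were based on a median or on selective recall. I have not applied the tests
to data, and doing so will require a treatment of sampling error.

Passing the test says little about the value of correcting the misperception,
because the strength $b$ of peer effects in part (iv) of Theorem \ref{main} is
arbitrary. Suppose that a campaign leads everyone in those networks to respond to
the true average. As long as the bounds on actions do not bind, average behavior in
a large population becomes
\[
\E[X]-\frac{b}{1-b}\left(\E[Y]-\E[X]\right).
\]
For Survey A this formula is valid for all $b\leq3/4$. The same answers are thus
consistent with a campaign that leaves consumption at almost 4 drinks, and with one
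that cuts it to 1. Forecasting the effect of such a campaign requires separate
evidence on responses.

\begin{thebibliography}{99}\small

\bibitem[Afriat(1967)]{afriat1967}
Afriat, S. N. (1967): ``The Construction of Utility Functions from Expenditure
Data,'' \emph{International Economic Review}, 8, 67--77.

\bibitem[Arieli et al.(2021)]{arieli2021}
Arieli, I., Y. Babichenko, F. Sandomirskiy, and O. Tamuz (2021): ``Feasible Joint
Posterior Beliefs,'' \emph{Journal of Political Economy}, 129, 2546--2594.

\bibitem[Ballester et al.(2006)]{ballester2006}
Ballester, C., A. Calv\'o-Armengol, and Y. Zenou (2006): ``Who's Who in Networks.
Wanted: The Key Player,'' \emph{Econometrica}, 74, 1403--1417.

\bibitem[Bursztyn and Yang(2022)]{bursztyn2022}
Bursztyn, L. and D. Y. Yang (2022): ``Misperceptions about Others,'' \emph{Annual
Review of Economics}, 14, 425--452.

\bibitem[Cantwell et al.(2021)]{cantwell2021}
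Cantwell, G. T., A. Kirkley, and M. E. J. Newman (2021): ``The Friendship Paradox
in Real and Model Networks,'' \emph{Journal of Complex Networks}, 9, cnab011.

\bibitem[Charness et al.(2026)]{charness2026}
Charness, G., F. Feri, M. O. Jackson, M. A. Mel\'endez-Jim\'enez, and M. Sutter
(2026): ``The Friendship Paradox: Causal Evidence of Its Behavioral
Consequences,'' arXiv:2608.07819.

\bibitem[Eom and Jo(2014)]{eom2014}
Eom, Y.-H. and H.-H. Jo (2014): ``Generalized Friendship Paradox in Complex
Networks: The Case of Scientific Collaboration,'' \emph{Scientific Reports}, 4,
4603.

\bibitem[Evtushenko and Kleinberg(2021)]{evtushenko2021}
Evtushenko, A. and J. Kleinberg (2021): ``Node-Based Generalized Friendship Paradox
Fails,'' arXiv:2110.11821.

\bibitem[Feld(1991)]{feld1991}
Feld, S. L. (1991): ``Why Your Friends Have More Friends Than You Do,''
\emph{American Journal of Sociology}, 96, 1464--1477.

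\bibitem[Fishburn(1982)]{fishburn1982}
Fishburn, P. C. (1982): ``Nontransitive Measurable Utility,'' \emph{Journal of
Mathematical Psychology}, 26, 31--67.

\bibitem[Frick et al.(2022)]{frick2022}
Frick, M., R. Iijima, and Y. Ishii (2022): ``Dispersed Behavior and Perceptions in
Assortative Societies,'' \emph{American Economic Review}, 112, 3063--3105.

\bibitem[Galesic et al.(2012)]{galesic2012}
Galesic, M., H. Olsson, and J. Rieskamp (2012): ``Social Sampling Explains Apparent
Biases in Judgments of Social Environments,'' \emph{Psychological Science}, 23,
1515--1523.

\bibitem[Ghoussoub and Moameni(2013)]{ghoussoub2013}
Ghoussoub, N. and A. Moameni (2013): ``A Self-Dual Polar Factorization for Vector
Fields,'' \emph{Communications on Pure and Applied Mathematics}, 66, 905--933.

\bibitem[Giese and Hoffmann(2023)]{giese2023}
Giese, H. and J. A. Hoffmann (2023): ``Socializing Social Sampling Models: The
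Limits of Explaining Norm Perceptions and Biases with Sampling from Social
Circles,'' \emph{PLoS ONE}, 18, e0286304.

\bibitem[Hansen and Jagannathan(1991)]{hansen1991}
Hansen, L. P. and R. Jagannathan (1991): ``Implications of Security Market Data for
Models of Dynamic Economies,'' \emph{Journal of Political Economy}, 99, 225--262.

\bibitem[Hazra and Verbitskiy(2025)]{hazra2025}
Hazra, R. S. and E. Verbitskiy (2025): ``The Generalized Friendship Paradox for
Spectral Centralities,'' arXiv:2507.13059.

\bibitem[Higham(2019)]{higham2019}
Higham, D. J. (2019): ``Centrality-Friendship Paradoxes: When Our Friends Are More
Important Than Us,'' \emph{Journal of Complex Networks}, 7, 515--528.

\bibitem[Higham et al.(2025)]{higham2025}
Higham, D. J., F. Hrobat, and F. Tudisco (2025): ``Generalized Friendship Paradoxes
in Network Science,'' arXiv:2511.11742.

\bibitem[Jackson(2019)]{jackson2019}
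Jackson, M. O. (2019): ``The Friendship Paradox and Systematic Biases in
Perceptions and Social Norms,'' \emph{Journal of Political Economy}, 127, 777--818.

\bibitem[Krauss(1985)]{krauss1985}
Krauss, E. (1985): ``A Representation of Arbitrary Maximal Monotone Operators via
Subgradients of Skew-Symmetric Saddle Functions,'' \emph{Nonlinear Analysis}, 9,
1381--1399.

\bibitem[Loomes and Sugden(1982)]{loomes1982}
Loomes, G. and R. Sugden (1982): ``Regret Theory: An Alternative Theory of Rational
Choice under Uncertainty,'' \emph{Economic Journal}, 92, 805--824.

\bibitem[Perkins et al.(2005)]{perkins2005}
Perkins, H. W., M. P. Haines, and R. Rice (2005): ``Misperceiving the College
Drinking Norm and Related Problems,'' \emph{Journal of Studies on Alcohol}, 66,
470--478.

\bibitem[Ross et al.(1977)]{ross1977}
Ross, L., D. Greene, and P. House (1977): ``The `False Consensus Effect',''
\emph{Journal of Experimental Social Psychology}, 13, 279--301.

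\bibitem[Shaked and Shanthikumar(2007)]{shaked2007}
Shaked, M. and J. G. Shanthikumar (2007): \emph{Stochastic Orders}, Springer.

\bibitem[Shanthikumar and Yao(1991)]{shanthikumar1991}
Shanthikumar, J. G. and D. D. Yao (1991): ``Bivariate Characterization of Some
Stochastic Order Relations,'' \emph{Advances in Applied Probability}, 23, 642--659.

\bibitem[Sion(1958)]{sion1958}
Sion, M. (1958): ``On General Minimax Theorems,'' \emph{Pacific Journal of
Mathematics}, 8, 171--176.

\bibitem[Strassen(1965)]{strassen1965}
Strassen, V. (1965): ``The Existence of Probability Measures with Given
Marginals,'' \emph{Annals of Mathematical Statistics}, 36, 423--439.

\end{thebibliography}

\section*{Appendix}

In the constructions I specify a society by its shares $\mu_i$ and a symmetric
nonnegative matrix $L$ with positive row sums. Then $d_i=\sum_jL_{ij}/\mu_i$ and
$P_{ij}=L_{ij}/(\mu_id_i)$.

\medskip
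\noindent{\bf Proof of Lemma \ref{reveal}}:
Since $x_i<x_j$, we can pick $z\in(x_i,y_i]$ and $z'\in[y_j,x_j)$ with $z<z'$.
Suppose that $B_j\leq B_i$. By (A1),
\[
B_i(z)\leq B_i(y_i)=x_i<z\qquad\text{and}\qquad
B_i(z')\geq B_j(z')\geq B_j(y_j)=x_j>z',
\]
which contradicts (A3). So (A2) rules out $d_j<d_i$. If equal degrees imply equal
responses, then $d_j=d_i$ is ruled out as well.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{paradox}}:
Let $S_i$ be the set of positions $j$ that are below their norm and have either
$x_j<x_i$ or $j=i$. Let $\delta_i$ be the largest degree in $S_i$, or the smallest
degree in the society if $S_i$ is empty. These positive numbers have three
properties.
\begin{itemize}
\item If $x_i<x_j$, then $S_i\subseteq S_j$, and so $\delta_i\leq\delta_j$.
\item If $i$ is below its norm, then $i\in S_i$, and so $d_i\leq\delta_i$.
\item If $i$ is above its norm, then $d_i\geq\delta_i$ by Lemma \ref{reveal}.
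\end{itemize}
Fix $H\in\HH_+$. The number $H(x_i,y_i)$ is nonnegative if $i$ is below its norm,
nonpositive if $i$ is above it, and zero otherwise. In every case
$H(x_i,y_i)\geq(d_i/\delta_i)H(x_i,y_i)$. Therefore
\begin{align*}
\E[H(X,Y)]&\ \geq\ \sum_i\mu_iH(x_i,y_i)
 \ \geq\ \sum_i\frac{\mu_id_i}{\delta_i}H(x_i,y_i)
 \ \geq\ \sum_{i,j}\frac{L_{ij}}{\delta_i}H(x_i,x_j)\\
&\ =\ \sum_{i,j:\,x_i<x_j}L_{ij}\left(\frac1{\delta_i}-\frac1{\delta_j}\right)H(x_i,x_j)\ \geq\ 0.
\end{align*}
The first inequality uses convexity in $x$. The third uses concavity in $y$ and
(\ref{eq}). The equality uses (\ref{mutual}) and skew-symmetry.

Now let positions of equal degree have the same response. If linked positions always
have the same average action, then $y_i=x_i$ for all $i$, and $\E[Y]=\E[X]$.
Suppose instead that two linked positions differ, and yet $\E[Y]=\E[X]$. Then the
display holds with equality for $H=y-x$. This forces $\delta_i=d_i$ whenever
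$x_i\neq y_i$, and $\delta_i=\delta_j$ whenever $i$ and $j$ are linked and
$x_i\neq x_j$. Extend the given link to a maximal path along which average actions
strictly increase, and let it run from $i$ to $j$. Position $i$ is linked to a
position with a higher action and to none with a lower one, so it is below its norm.
Likewise $j$ is above its norm. Hence $d_i=\delta_i=\delta_j=d_j$, which contradicts
the strict part of Lemma \ref{reveal}.\eproof

\medskip
The next lemma supplies the converses.

\begin{lemma}\label{duality}[From Inequalities to Networks]
Take finitely many points $(x_k,y_k)\in[0,1]^2$ and weights $w_k>0$. Consider the
system
\begin{equation}\label{sys}
q_{kl}=q_{lk}\geq0,\quad h_k\geq0,\quad\sum_lq_{kl}+h_k=w_k,\quad
\sum_lq_{kl}x_l+h_k=w_ky_k.
\end{equation}
\begin{itemize}
\item[(a)] If $\sum_kw_kH(x_k,y_k)\geq0$ for all $H\in\HH$, then it has a solution
with $h=0$.
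\item[(b)] If $\sum_kw_kH(x_k,y_k)\geq0$ for all $H\in\HH_+$, then it has a
solution.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{duality}}:
Suppose that there is no solution of the required kind. Farkas' lemma gives
multipliers $\beta_k$ and $\alpha_k$ on the two equations for each $k$, such that
the affine functions $u_k(y)=\beta_k+\alpha_ky$ satisfy $\sum_kw_ku_k(y_k)<0$ and
\begin{equation}\label{pair}
u_k(x_l)+u_l(x_k)\geq0\qquad\text{for all }k,l.
\end{equation}
In case (b), the variables $h_k$ also give $u_k(1)\geq0$ for all $k$.

Let $C$ bound every $|u_k|$ on $[0,1]$, and add two indices. The first has $x=0$ and
$u\equiv C$. The second has $x=1$, with $u\equiv C$ in case (a) and $u\equiv0$ in
case (b). Then (\ref{pair}) holds for the enlarged family, and in case (b) so does
$u_k(1)\geq0$. Using the enlarged family, define on $[0,1]^2$
\[
U(x,y)=\min\Big\{\sum_k\lambda_ku_k(y):\ \lambda\geq0,\ \sum_k\lambda_k=1,\
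\sum_k\lambda_kx_k=x\Big\}.
\]
As a function of $y$, this is a minimum of affine functions with bounded slopes, so
it is concave and uniformly Lipschitz. As a function of $x$, it is the lower convex
hull of finitely many points, so it is convex and continuous. Thus $U$ is jointly
continuous. Let $\lambda$ and $\lambda'$ attain $U(x,y)$ and $U(y,x)$. Because the
$u_k$ are affine,
\[
U(x,y)+U(y,x)=\sum_{k,l}\lambda_k\lambda_l'\left[u_k(x_l)+u_l(x_k)\right]\geq0.
\]
So $H(x,y)=\frac12[U(x,y)-U(y,x)]$ belongs to $\HH$ and satisfies $H\leq U$. Since
$U(x_k,y)\leq u_k(y)$, summing over the original indices gives
\[
\sum_kw_kH(x_k,y_k)\leq\sum_kw_ku_k(y_k)<0.
\]
This is a contradiction in case (a). In case (b) we have $U(x,1)\geq0$ and
$U(1,x)\leq0$, so $H(x,1)\geq0$. Together with $H(x,x)=0$ and concavity, this shows
that $H\in\HH_+$, and again we have a contradiction.\eproof

\medskip
\noindent{\bf Proof of Theorem \ref{main}}:
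Part (i) implies (ii) by Proposition \ref{paradox}, since each $H$ is continuous on
a compact set. For finite $\nu$, (ii) implies (iii) by Lemma \ref{duality}(b) with
$w=\nu$.

\smallskip
\emph{(iii) implies (i).} Fix $b\in(0,1)$ and set $\theta_k=x_k-by_k\in(-1,1]$. Let
$B_k(z)$ be $\theta_k+bz$, truncated to $[0,1]$. For small $\varepsilon>0$, form a
society with a position of share $(1-\varepsilon)\nu_k$ for each answer $k$, and a
celebrity position $*$ of share $\varepsilon$ with $B_*\equiv1$. Set
\[
L_{kl}=(1-\varepsilon)\left[q_{kl}+\varepsilon(1+\theta_k)\nu_k\mathbf{1}_{\{k=l\}}\right],
\qquad L_{k*}=L_{*k}=(1-\varepsilon)h_k,\qquad L_{**}=1.
\]
Then $d_k=1+\varepsilon(1+\theta_k)$ is strictly increasing in $\theta_k$, and
$d_*\geq1/\varepsilon$ is the largest degree. So (A2) holds, and positions of equal
degree have the same response. Conditions (A1) and (A3) hold because all slopes lie
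in $[0,b]$.

The celebrity plays 1. The other equilibrium actions are the unique fixed point of a
map that is a contraction of modulus $b$ in the maximum norm and is continuous in
$\varepsilon$. As $\varepsilon\to0$ we have $P_{kl}\to q_{kl}/\nu_k$ and
$P_{k*}\to h_k/\nu_k$. By (\ref{lp}), the fixed point of the limiting map is
$(x_k)$, with perceived norms $(y_k)$. Hence the equilibrium surveys, taken without
private shocks, converge to $\nu$.

\smallskip
\emph{(ii) implies (i) for general $\nu$.} Let $(X,Y)$ have distribution $\nu$.
Obtain $X_n$ by rounding $X$ at random to an adjacent multiple of $1/n$, in such a
way that $\E[X_n\mid X,Y]=X$. Let $Y_n=\E[Y\mid X_n,\lfloor nY\rfloor]$. Then
$(X_n,Y_n)$ takes finitely many values and is within $1/n$ of $(X,Y)$ in each
coordinate. For $H\in\HH_+$, concavity in $y$ and then convexity in $x$ give
\[
\E[H(X_n,Y_n)]\geq\E[H(X_n,Y)]\geq\E[H(X,Y)]\geq0.
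\]
So the distribution of $(X_n,Y_n)$ is explicable, by the finite case. The explicable
surveys form a closed set, and hence $\nu$ is explicable.

\smallskip
\emph{(iii) implies (iv).} A solvable linear system with rational coefficients has a
rational solution, so take $q$ and $h$ to be rational. Choose $K$ such that all the
numbers $Kq_{kl}/\nu_k$ and $Kh_k/\nu_k$ are even integers. For large $n$ with every
$n\nu_k$ an integer, create a group of $n\nu_k$ agents for each answer $k$.

Inside group $k$, place a regular graph of degree $Kq_{kk}/\nu_k$. One exists
because this degree is even and less than the size of the group. Between groups
$k\neq l$, place a bipartite graph with degree $Kq_{kl}/\nu_k$ on the side of $k$
and degree $Kq_{kl}/\nu_l$ on the side of $l$. One exists because both sides call for
$nKq_{kl}$ links: let the members of group $k$ take consecutive members of group $l$
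in cyclic order. Finally, add $\max_kKh_k/\nu_k\leq K$ celebrities, and link each
member of group $k$ to the first $Kh_k/\nu_k$ of them.

By (\ref{lp}), every member of a group has degree $K$. Every celebrity has degree at
least $n\min_k\nu_k>K$. Give group $k$ the taste $x_k-by_k$, and give celebrities the
taste 1. With $a=b/K$, the best responses are the functions $B_k$ and $B_*$ above. So
(A1)--(A3) hold, and the best-response map is a contraction. By (\ref{lp}), its
unique fixed point has group $k$ playing $x_k$ and perceiving $y_k$.

Last, (iv) implies (i), because the share of agents who are set aside
vanishes.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{marginals}}:
For necessity, apply (ii) to $H=\min\{y,t\}-\min\{x,t\}$, and note that
$\E[\min\{X,t\}]=t-\int_0^tF$. For sufficiency, I use a theorem of
\citet{strassen1965}; see \citet[Theorem 4.A.5]{shaked2007}. It states that under
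the integral condition there are random variables $X\sim F$ and $Y\sim G$ with
$\E[X\mid Y]\leq Y$. For $H\in\HH_+$, convexity in $x$ gives
\[
\E[H(X,Y)]\geq\E\left[H(\E[X\mid Y],Y)\right]\geq0.
\]
The distribution of $(X,Y)$ is then explicable by Theorem \ref{main}.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{noise}}:
Necessity follows from (ii) and the inequality
$(y-x)\mathbf{1}_{\{x\leq t\}}\geq\min\{y,t\}-\min\{x,t\}$.

For the converse, let $X$ take the values $x_1<\dots<x_m$ with probabilities
$\nu_k$. Put $y_k=r(x_k)$ and $s_k=\nu_k|y_k-x_k|$. In what follows, $k$ ranges over
answers below their norm and $l$ over answers above their norm. Go through the $l$'s
in increasing order, and cover each $s_l$ out of the unused parts of the $s_k$ with
$k<l$. By (\ref{partial}), enough is always available. This yields numbers
$f_{kl}\geq0$, for $k<l$, such that
\[
\sum_kf_{kl}=s_l\qquad\text{and}\qquad e_k\equiv s_k-\sum_lf_{kl}\geq0.
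\]
Set $q_{kl}=q_{lk}=f_{kl}/(x_l-x_k)$ and $h_k=e_k/(1-x_k)$. Set the other
off-diagonal entries of $q$, and the other entries of $h$, to zero.

Since $r$ is nondecreasing, $x_k<y_k\leq y_l<x_l$ for $k<l$. Hence $x_l-x_k$ is at
least $y_k-x_k$ and at least $x_l-y_l$. Also $1-x_k\geq y_k-x_k$. So for each answer
the entries assigned to its row sum to at most its probability. Put the remainder on
the diagonal, which gives the first equation of (\ref{lp}). By construction, every
answer $j$ satisfies
\[
\sum_{j'}q_{jj'}(x_{j'}-x_j)+h_j(1-x_j)=\nu_j(y_j-x_j),
\]
which gives the second. Now apply Theorem \ref{main}.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{anything}}:
Finite surveys with every $y_k\in(0,1)$ are dense, so it is enough to treat one of
them. Take $\varepsilon>0$ with $\varepsilon<y_k<1-\varepsilon$ for all $k$. Give
each answer $k$ a position of share $(1-2\varepsilon)\nu_k$ and degree 1. Add two
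celebrity positions, \emph{high} and \emph{low}, which are to play 1 and 0. Each has
share $\varepsilon$ and degree $1/\varepsilon^2$, and so has link mass
$1/\varepsilon$. Position $k$ sends a fraction $y_k$ of its links to high and the
rest to low, so that it perceives $y_k$. These links use a mass of at most 1 at
either celebrity position. It remains to place the other links of the celebrities
and to choose the responses.

\emph{Without (A2).} Keep the other links inside each celebrity position. Let every
response be constant at the intended action.

\emph{Without (A3).} Use the same links. Low perceives at most $\varepsilon$, and
high perceives at least $1-\varepsilon$. Let both respond with
$\mathbf{1}_{\{z>\varepsilon\}}$, and let $B_k(z)=x_k\mathbf{1}_{\{z>\varepsilon\}}$.

\emph{Without (A1).} Put link mass $1/\varepsilon-1$ between high and low, and keep
what is left inside each. Now low perceives at least $1-\varepsilon$, and high
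perceives at most $\varepsilon$. Let both respond with
$\mathbf{1}_{\{z<1-\varepsilon\}}$, and let
$B_k(z)=x_k\mathbf{1}_{\{z<1-\varepsilon\}}$. These responses are nonincreasing, so
they have no tipping point.

In each case the other two conditions hold and the intended actions form an
equilibrium. The surveys converge to $\nu$ as $\varepsilon\to0$.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{degrees}}:
In any society and for any $H\in\HH$, convexity in $x$, concavity in $y$ and
(\ref{mutual}) give
\begin{equation}\label{weighted}
\E[d\,H(X,Y)]\ \geq\ \sum_i\mu_id_iH(x_i,y_i)\ \geq\ \sum_{i,j}L_{ij}H(x_i,x_j)\ =\ 0.
\end{equation}
This yields (\ref{price}). Conversely, given (\ref{price}), apply Lemma
\ref{duality}(a) with $w_k=\nu_kD_k$. The society with one position for each answer,
$\mu=\nu$ and $L=q$ has degrees $D_k$. With the constant responses $x_k$, it
generates $\nu$.

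Now consider the restricted class. Let positions $i$ and $j$ give answers $k$ and
$l$, where $k\succ l$. If $x_k>x_l$ and $y_k\leq y_l$, then $d_i<d_j$ would imply
$x_k=B_i(y_k)\leq B_j(y_l)=x_l$, so $d_i\geq d_j$. If $x_l<y_l<y_k<x_k$, then
$d_i\geq d_j$ by Lemma \ref{reveal}. Averaging over such positions gives
$D_k\geq D_l$.

For the converse, keep the society just built and change its responses. Define
\[
b_k(z)=\begin{cases}
x_k&\text{if }z\geq y_k,\\
z&\text{if }z<y_k\text{ and }x_k>y_k,\\
0&\text{if }z<y_k\text{ and }x_k\leq y_k,
\end{cases}
\qquad B_l=\max\{b_k:\ k=l\text{ or }D_k<D_l\}.
\]
Each $b_k$ is nondecreasing. It has no tipping point, because either $b_k(z)\leq z$
everywhere, or $b_k(z)<z$ exactly when $z>x_k$. A maximum inherits both properties:
if $B_l(z)<z$, then every $b_k$ in the maximum has $b_k(z)<z$, and hence
$b_k(z')\leq z'$ for all $z'>z$. Condition (A2) holds because the index sets are
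nested. Finally, $b_k(y_l)>x_l$ holds exactly when $k\succ l$, and this is excluded
when $D_k<D_l$. So $B_l(y_l)=b_l(y_l)=x_l$, as required.\eproof

\medskip
\noindent{\bf Proof of Proposition \ref{smallest}}:
First, (\ref{bound}) follows from (\ref{weighted}) and the Cauchy--Schwarz
inequality:
\[
\E[d]\leq\E[d(1+H)]\leq\E[d^2]^{1/2}\,\E\left[\max\{1+H,0\}^2\right]^{1/2}.
\]

For the formula, use the inner product and norm of $L^2(\nu)$. Let $\mathcal{K}$ be
the closed convex cone onto which $\Pi$ projects, and let $\mathcal{D}$ be the cone
of those $D\in\mathcal{K}$ that satisfy (\ref{price}). By Proposition \ref{degrees},
the possible vectors of mean degrees are the strictly positive elements of
$\mathcal{D}$. A society with mean degrees $D$ has
$\rho\geq\|D\|^2/\langle D,1\rangle^2$ by Jensen's inequality, with equality for the
society constructed in that proof. By hypothesis $\mathcal{D}$ has a strictly
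positive element, so such elements are dense in $\mathcal{D}$. It follows that
\[
(\inf\rho)^{-1/2}=\max\{\langle D,1\rangle:\ D\in\mathcal{D},\ \|D\|\leq1\}.
\]
Since $\HH$ is a convex cone, $\inf_{H\in\HH}\langle D,1+H\rangle$ equals
$\langle D,1\rangle$ if (\ref{price}) holds, and $-\infty$ otherwise. For a
continuous function that is affine in each of two arguments, which range over convex
sets of which one is compact, the order of optimization can be exchanged
(\citealp{sion1958}). Therefore
\[
(\inf\rho)^{-1/2}
=\max_{\substack{D\in\mathcal{K}\\ \|D\|\leq1}}\ \inf_{H\in\HH}\ \langle D,1+H\rangle
=\inf_{H\in\HH}\ \max_{\substack{D\in\mathcal{K}\\ \|D\|\leq1}}\ \langle D,1+H\rangle
=\inf_{H\in\HH}\|\Pi(1+H)\|.
\]
The last step uses that $\langle D,v\rangle\leq\langle D,\Pi v\rangle$ for all
$D\in\mathcal{K}$, with equality when $D$ is a multiple of $\Pi v$.\eproof

\end{document}
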